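\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of strong consistency for estimators of absolute average and median treatment effects}}
\vskip 5mm
Claude. Autonomous unpublished manuscript
\end{center}
\vskip 3mm

\noindent{\bf Abstract}: We give a short, self-contained proof of the theorem of Shin, Kim, Lee and Oh that their stratified estimators of the absolute average and median treatment effects are strongly consistent on proper metric spaces. The set of population centres is written as an intersection of compact annuli, and one inequality shows that each annulus eventually contains all the sample centres. No uniform law of large numbers, convergence of empirical measures or extraction of subsequences is needed. The proof keeps the full generality of the original sampling scheme and covers every exponent $\alpha\geq1$ at once. An example shows that properness cannot be dropped.

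\vskip 4mm
\noindent{\bf Keywords}: Causal inference; Fr\'echet mean; Geometric median; Proper metric space; Stratification; Strong consistency.

\section{Introduction}

Outcomes such as shapes and distributions cannot be subtracted, so the effect of a treatment on them must be measured in another way. \citet{Lin2023} studied outcomes in Wasserstein space. \citet{Shin2024} measured the effect in a metric space by the distance between the Fr\'echet means, or the geometric medians, of the two potential outcomes. Their main result, Theorem 3 of that paper, says that a stratified plug-in estimator of this distance is strongly consistent when the space is proper. \citet{Souto2026} specialized these estimands to persistence diagrams and stressed the role of properness.

Strong laws for Fr\'echet means go back to \citet{Ziezold1977}, and there are two main lines of proof. \citet{Bhattacharya2003} confined the sample means to a compact set, proved a uniform law of large numbers there, and compared the error with the gap in the objective away from its minimizers. \citet{Shin2024} followed this line, using nine lemmas in all, and \citet[Lemma 3.1]{Pal2026} gave a concise version for pooled independent samples on a manifold. The other line proves that the empirical measures or objectives converge in a suitable topology, bounds the sample minimizers, extracts a subsequence and identifies its limit. \citet{Yang2011} did this for medians with Wasserstein convergence, \citet{Schotz2022} with epi-convergence, and \citet{Evans2024} and \citet{Jaffe2024} with weak convergence and convergence of moments. Some of these works allow weaker moment conditions or larger classes of spaces than we consider. To reach the causal theorem, any of these strong laws must be combined with an argument about treatment assignment.

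We replace the geometric steps by a single use of the finite intersection property. The population minimizers are the common points of an explicit family of compact annuli. Each annulus eventually contains the sample minimizers because the sample objective converges at just two fixed points. Treatment assignment is then handled by conditioning once, within a single stratum and arm, which also avoids an incorrect independence claim in the original proof (Remark \ref{pooled}). Beyond elementary probability and compactness, we use only Minkowski's inequality and Kolmogorov's strong law for independent, identically distributed, integrable real variables.

The ingredients have precedents. Inequality (\ref{key}) below says that the root of the Fr\'echet function is a function of the kind studied by \citet{Katetov1988}. The closest description of the minimizers that we know is Proposition 2.2 of \citet{Yang2011}, which characterizes medians through Lipschitz test functions but is not used in that paper's consistency proof. Reducing consistency to finitely many scalar strong laws by compactness is the idea of \citet{Wald1949}. The conditioning step is a form of the optional skipping argument of \citet{Doob1936}, and regrouping outcomes by stratum and arm is standard in covariate-adaptive randomization \citep{Bugni2018}. Our contribution is the argument by annuli, which we have not seen elsewhere, and the resulting proof of the causal theorem.

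\section{Background}

\subsection{Causal inference}

Unit $i\geq1$ has potential outcomes $r_{Ti}$ and $r_{Ci}$ in a metric space $(M,d)$, a stratum $s_i\in\{1,\ldots,\Xi\}$ and a random treatment indicator $z_i\in\{0,1\}$. Its observed outcome $r_i$ is $r_{Ti}$ if $z_i=1$ and $r_{Ci}$ otherwise. A further triple $(r_{T0},r_{C0},s_0)$ represents the target population. We write $Z_N=(z_1,\ldots,z_N)$, $R_N=(r_1,\ldots,r_N)$ and $S_N=(s_1,\ldots,s_N)$. The word \emph{eventually} means for all $N$ beyond a threshold that may depend on the sample point.

\subsection{Geometric preliminaries}

The space $M$ carries its Borel $\sigma$-algebra and is called \emph{proper} if its closed bounded sets are compact. Fix $\alpha\in[1,\infty)$. For a probability measure $P$ on $M$, put
\[
F_P(p)=\bigg(\int_M d(p,y)^\alpha\,P(dy)\bigg)^{1/\alpha}.
\]
By Minkowski's inequality, $F_P$ is finite everywhere if it is finite at one point, and we then say that $P$ has a finite $\alpha$th moment. The set $A(P)$ of minimizers of $F_P$ is the \emph{$L_\alpha$ estimator set} of $P$. Taking the root does not move the minimizers, so $A(P)$ consists of the Fr\'echet means for $\alpha=2$ and the geometric medians for $\alpha=1$.

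\section{Absolute average and median treatment effects}

\subsection{Definitions}

\begin{definition}[\citealp{Shin2024}]
Suppose that the laws of $r_{T0}$ and $r_{C0}$ have $L_\alpha$ estimator sets $\{\mu_{\alpha T}\}$ and $\{\mu_{\alpha C}\}$. The distance $d(\mu_{\alpha C},\mu_{\alpha T})$ is the absolute average treatment effect (\textsc{aate}) for $\alpha=2$ and the absolute median treatment effect (\textsc{amte}) for $\alpha=1$.
\end{definition}

\subsection{Estimators for \textsc{AATE} and \textsc{AMTE}}

Let $m_{TN}^s$ and $m_{CN}^s$ count the treated and control units of stratum $s$ among units $1,\ldots,N$, and let $\hat\lambda_N^1,\ldots,\hat\lambda_N^\Xi$ be random weights with sum 1. With $\delta_y$ the point mass at $y$ and $I$ an indicator, set
\[
\hat P_{TN}=\sum_{s=1}^\Xi\frac{\hat\lambda_N^s}{m_{TN}^s}\sum_{i=1}^N z_iI\{s_i=s\}\,\delta_{r_i},
\qquad
\hat P_{CN}=\sum_{s=1}^\Xi\frac{\hat\lambda_N^s}{m_{CN}^s}\sum_{i=1}^N(1-z_i)I\{s_i=s\}\,\delta_{r_i}.
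\]
In this notation, the estimator of \citet{Shin2024} is
\begin{equation}\label{estimator}
T_\alpha(Z_N,R_N,S_N)=\inf\big\{d(p,p'):p\in A(\hat P_{CN}),\ p'\in A(\hat P_{TN})\big\}.
\end{equation}
Under the hypotheses below, almost surely all the counts and weights are eventually positive, so that these are probability measures. Conventions for the finitely many earlier $N$ do not affect any limit.

\subsection{Strong consistency of the estimators}

We begin with a statement about one arm of the study, for which minimizers need not be unique.

\begin{theorem}\label{onearm}
Let $M$ be proper and $\alpha\in[1,\infty)$. Let $(y_i,s_i)$, $i\geq0$, be independent random elements of $M\times\{1,\ldots,\Xi\}$ such that $y_i$ given $s_i=s$ has a law $P_s$ not depending on $i$, and suppose that the law $P$ of $y_0$ has a finite $\alpha$th moment. Let $z_1,z_2,\ldots$ be binary variables with
\begin{equation}\label{unconf}
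Z_N\indep(y_1,\ldots,y_N)\mid S_N\qquad\text{for every }N.
\end{equation}
Assume for each $s$ that, almost surely, $\hat\lambda_N^s\to\lambda^s=\pr(s_0=s)>0$ and $m_N^s=\sum_{i=1}^Nz_iI\{s_i=s\}\to\infty$. Put
\[
\hat P_N=\sum_{s=1}^\Xi\frac{\hat\lambda_N^s}{m_N^s}\sum_{i=1}^Nz_iI\{s_i=s\}\,\delta_{y_i}.
\]
Then, almost surely, $A(\hat P_N)$ is eventually nonempty and $\sup_{p\in A(\hat P_N)}d(p,A(P))\to0$.
\end{theorem}

The proof occupies Section \ref{proofone} of the Supplementary Materials. The case in which every $z_i$ equals 1 and $A(P)$ is a single point gives Theorem 2 of \citet{Shin2024}. Applying Theorem \ref{onearm} to both arms gives their Theorem 3, which is the case $\alpha\in\{1,2\}$ of the next statement.

\begin{theorem}\label{main}
Let $M$ be proper and $\alpha\in[1,\infty)$, and assume the following.
\begin{itemize}
\item[(a)] The triples $(r_{Ti},r_{Ci},s_i)$, $i\geq0$, are independent, and for each $s$ the law of $(r_{Ti},r_{Ci})$ given $s_i=s$ does not depend on $i$.
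\item[(b)] For every $N$, $Z_N\indep((r_{T1},r_{C1}),\ldots,(r_{TN},r_{CN}))\mid S_N$.
\item[(c)] For each $s$, almost surely, $\hat\lambda_N^s\to\pr(s_0=s)>0$, $m_{TN}^s\to\infty$ and $m_{CN}^s\to\infty$.
\item[(d)] The laws of $r_{T0}$ and $r_{C0}$ have finite $\alpha$th moments, and their $L_\alpha$ estimator sets are $\{\mu_{\alpha T}\}$ and $\{\mu_{\alpha C}\}$.
\end{itemize}
Then $T_\alpha(Z_N,R_N,S_N)\to d(\mu_{\alpha C},\mu_{\alpha T})$ on an event of probability one. In particular, whenever they are measurable, $T_2$ and $T_1$ are strongly consistent for \textsc{aate} and \textsc{amte}, respectively.
\end{theorem}

Section \ref{prooftwo} contains the deduction. As in the original theorem, the strata need not be identically distributed, the assignments may depend on one another, the counts may diverge arbitrarily slowly, and the weights may depend on all the data.

\begin{remark}\label{pooled}
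Lemma 9 of \citet{Shin2024} asserts that the outcome--stratum pairs of the successive treated units are independent. This can fail under (a)--(d). Let the $s_i$ be independent and uniform on $\{1,2\}$, put $z_2=I\{s_2=s_1\}$, and treat every other unit exactly when its index is odd. Condition (b) holds because $Z_N$ is a function of $S_N$. The strata of the first two treated units are each uniform, but they agree with probability $3/4$. Our proof needs independence only among the outcomes within one stratum and arm, where it does hold.
\end{remark}

\citet{Shin2024} assume properness in the text introducing their consistency theorems, in their lemmas and in their conclusion, but do not repeat it in the statement of their Theorem 3. It cannot be omitted, even if $M$ is bounded, countable, complete and locally compact.

\begin{example}
Let $M$ be the disjoint union of $H=\mathbb Q\cap[-1,1]$ and $\{a_1,a_2,a_3\}$. For $h\in H$, set
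\[
d(h,a_1)^\alpha=5-h,\qquad d(h,a_2)^\alpha=5+h,\qquad d(h,a_3)^\alpha=5+h^2,
\]
extend symmetrically, and put all other pairs of distinct points at distance $8^{1/\alpha}$. The nonzero distances lie in $[4^{1/\alpha},2\cdot4^{1/\alpha}]$, so $d$ is a metric, and it is complete and discrete.

Let the $s_i$ be independent and uniform on $\{1,2,3\}$, and treat the units of odd index. Put $r_{Ti}=a_{s_i}$ and $r_{Ci}=0\in H$, and let $\hat\lambda_N^s$ be the proportion of units $1,\ldots,N$ in stratum $s$. We have $E(d(h,r_{T0})^\alpha)=5+h^2/3$ and $E(d(a_s,r_{T0})^\alpha)=16/3$. Thus (a)--(d) hold with $\mu_{\alpha T}=\mu_{\alpha C}=0$, and the effect is zero.

The treated sample objective $\int d(p,y)^\alpha\,\hat P_{TN}(dy)$ equals
\[
5-(\hat\lambda_N^1-\hat\lambda_N^2)h+\hat\lambda_N^3h^2\quad\text{at }p=h,
\qquad
8(1-\hat\lambda_N^s)\quad\text{at }p=a_s.
\]
Almost surely every $\hat\lambda_N^s\to1/3$, so eventually its unique minimizer is $(\hat\lambda_N^1-\hat\lambda_N^2)/(2\hat\lambda_N^3)\in H$, while the control minimizer is $0$. Hence $T_\alpha=8^{1/\alpha}$ for all large $N$ at which strata 1 and 2 have different sizes. There are infinitely many such $N$, because the difference of the sizes changes whenever $s_N=1$. Almost surely, therefore, $T_\alpha$ does not tend to zero.
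\end{example}

\section{Conclusion}

We derived the consistency theorem of \citet{Shin2024} from a triangle inequality, the scalar strong law and the finite intersection property. The design of the study enters only through the almost sure convergence of the sample objective at each fixed point. The same argument therefore applies to any weighting by probability measures that has this property. Verifying it for matching on continuous covariates, where the number of strata grows with the sample, is a natural next step.

\newpage
\section*{Supplementary materials}
\appendix
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Theorem \ref{onearm}}\label{proofone}

We discard the null set on which the assumed limits of $\hat\lambda_N^s$ and $m_N^s$ fail. Then $\hat P_N$ is eventually a probability measure with finite support, and we consider only such $N$. Write $F=F_P$ and $F_N=F_{\hat P_N}$.

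\begin{lemma}\label{triangle}
If a probability measure $Q$ on the proper space $M$ has a finite $\alpha$th moment, then
\begin{equation}\label{key}
|d(p,q)-F_Q(q)|\leq F_Q(p)\qquad(p,q\in M),
\end{equation}
and $A(Q)$ is nonempty.
\end{lemma}

\begin{proof}
The constant function $d(p,q)$ and the function $d(q,\cdot)$ differ pointwise by at most $d(p,\cdot)$. Their norms in $L^\alpha(Q)$ therefore differ by at most $F_Q(p)$, which is (\ref{key}). Equivalently, $F_Q(q)-F_Q(p)\leq d(p,q)\leq F_Q(q)+F_Q(p)$. So $F_Q$ is continuous with bounded sublevel sets, and by properness it attains its minimum.
\end{proof}

\begin{lemma}\label{pointwise}
For each fixed $q\in M$, $F_N(q)\to F(q)$ almost surely.
\end{lemma}

\begin{proof}
Since the pairs $(y_i,s_i)$ are independent, the law of $(y_1,\ldots,y_n)$ given $S_n$ is $P_{s_1}\otimes\cdots\otimes P_{s_n}$. By (\ref{unconf}), this is also its law given $(Z_n,S_n)$.

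Fix $s$, and let $\tau_1^s<\tau_2^s<\cdots$ be the infinitely many indices $i\geq1$ with $z_i=1$ and $s_i=s$. For positive integers $t_1<\cdots<t_k=n$, the event $E_t=\{\tau_1^s=t_1,\ldots,\tau_k^s=t_k\}$ is determined by $(Z_n,S_n)$ and forces $s_{t_1}=\cdots=s_{t_k}=s$. Hence, for Borel sets $B_1,\ldots,B_k$,
\[
\pr\big(E_t\cap\{y_{t_1}\in B_1,\ldots,y_{t_k}\in B_k\}\big)=\pr(E_t)\prod_{j=1}^kP_s(B_j).
\]
For each $k$, the events $E_t$ form a countable measurable partition. Summing over it shows that $y_{\tau_1^s},y_{\tau_2^s},\ldots$ are independent with common law $P_s$.

The function $d(q,\cdot)^\alpha$ is $P_s$-integrable because $P=\sum_s\lambda^sP_s$ and $\lambda^s>0$. Since $m_N^s\to\infty$, Kolmogorov's strong law in each stratum gives, almost surely,
\[
F_N(q)^\alpha=\sum_{s=1}^\Xi\frac{\hat\lambda_N^s}{m_N^s}\sum_{j=1}^{m_N^s}d(q,y_{\tau_j^s})^\alpha
\longrightarrow\sum_{s=1}^\Xi\lambda^s\int_Md(q,y)^\alpha\,P_s(dy)=F(q)^\alpha.\qedhere
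\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{onearm}]
By Lemma \ref{triangle}, $A(P)$ and $A(\hat P_N)$ are nonempty. Fix $\mu\in A(P)$. For $q\in M$ and $\eta>0$, consider the nonrandom annulus
\[
K(q,\eta)=\big\{p\in M:|d(p,q)-F(q)|\leq F(\mu)+\eta\big\},
\]
which is compact because it is closed and bounded.

\emph{Each fixed annulus almost surely contains $A(\hat P_N)$ eventually.} Indeed, for $p\in A(\hat P_N)$, inequality (\ref{key}) gives $|d(p,q)-F_N(q)|\leq F_N(p)\leq F_N(\mu)$, and so
\[
|d(p,q)-F(q)|\leq F_N(\mu)+|F_N(q)-F(q)|.
\]
The right side does not involve $p$, and it tends to $F(\mu)$ almost surely by Lemma \ref{pointwise}.

\emph{A point $p$ lying in every annulus belongs to $A(P)$.} Indeed, taking $q=p$ gives $F(p)\leq F(\mu)+\eta$ for all $\eta>0$.

Now let $\epsilon>0$ and let $U$ be the open set $\{p:d(p,A(P))<\epsilon\}$. By the second claim, the compact sets $K(q,\eta)\setminus U$ have empty intersection, so some finite, nonrandom collection of annuli has its intersection inside $U$. By the first claim, almost surely $A(\hat P_N)\subset U$ eventually. Taking $\epsilon=1,1/2,1/3,\ldots$ finishes the proof.
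\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{prooftwo}

\begin{proof}
Apply Theorem \ref{onearm} first to the outcomes $r_{Ti}$ with indicators $z_i$, and then to the outcomes $r_{Ci}$ with indicators $1-z_i$. Its hypotheses follow from (a)--(d), and the resulting measures $\hat P_N$ are $\hat P_{TN}$ and $\hat P_{CN}$. On an event of probability one, both sets in (\ref{estimator}) are thus eventually nonempty, and the triangle inequality gives
\[
\big|T_\alpha(Z_N,R_N,S_N)-d(\mu_{\alpha C},\mu_{\alpha T})\big|
\leq\sup_{p\in A(\hat P_{CN})}d(p,\mu_{\alpha C})+\sup_{p'\in A(\hat P_{TN})}d(p',\mu_{\alpha T})\longrightarrow0.\qedhere
\]
\end{proof}

\end{document}
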